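\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,hyperref}
\setlist{nosep,leftmargin=2.4em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Tree}{\operatorname{TreeSize}}

\title{Optimal Inapproximability of Data-Driven Configuration for Integer Programming, Clustering, and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven algorithm design tunes an algorithm by minimizing its loss on sample inputs. Sharma recently proved that this minimization is NP-hard for cutting planes, linkage clustering, and the Lasso. We show that in each model one scalar parameter and one training instance already give an essentially maximal additive gap. For a single knapsack row, it is NP-hard to tell whether some Chv\'atal--Gomory multiplier closes the whole integrality gap or no multiplier closes any of it. For power-mean linkage on $n$ points, it is NP-hard to distinguish root-Hamming loss $0$ from $n/2-n^\epsilon$. For the Lasso with one validation example and bounded integer data, it is NP-hard to tell whether some penalty predicts perfectly or none improves on the zero model. Exact Lasso and Elastic Net tuning remain NP-complete on $\{0,\pm1\}$ designs of condition number $1+\epsilon$. We also sharpen the smoothed bounds. For $n\times d$ designs with $n\ge3d$, the expected Lasso path length drops from $\widetilde O(nd^{5/2}/\sigma^2)$ to $\widetilde O(\sqrt{nd}/\sigma)$, which is tight over a wide range of noise levels. The expected number of linkage hierarchies improves by a factor of $n^2$.
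\end{abstract}

\section{Introduction}
Solvers and learning methods have numerical parameters whose best values depend on the application. Data-driven algorithm design chooses these values from past instances~\cite{GR17}. Its sample complexity has been studied for cutting planes~\cite{BPSV21}, linkage clustering~\cite{BNVW17}, and regularized regression~\cite{BKST22}. To use such a guarantee, one must find a parameter with nearly minimal empirical loss.

Write $f_\theta(x)$ for the loss of configuration $\theta$ on instance $x$. Empirical risk minimization (ERM) minimizes
\[
\widehat L(\theta)=\frac1N\sum_{i=1}^N f_\theta(x_i).
\]
Sharma~\cite{Sha26} proved that exact ERM is NP-hard in all three applications. Generalization bounds tolerate additive optimization error, so the size of the hardness gap matters. His cutting-plane reduction gives a small constant gap and uses a growing number of multipliers and programs. His linkage and Lasso theorems give no constant gap. He leaves open a fixed number of cut multipliers and, for regression, a fixed number of validation examples, a constant additive gap, well-conditioned designs, and the Elastic Net. We settle each of these cases.

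\paragraph{From many tests to one instance.}
If each training instance tests one clause, an assignment that satisfies most clauses has small average loss. Our instances test a whole formula. A single violated clause makes the cut useless, sends half of the points to the wrong side, or sets the prediction to zero.

\paragraph{Main computational hardness results.}
We keep the algorithms and losses of~\cite{Sha26}.
\begin{enumerate}[label=\textbf{H\arabic*.},itemsep=3pt]
\item \textbf{One cut multiplier on one knapsack.}
It is NP-hard to distinguish optimal remaining gap $0$ from $1$, and optimal tree size $1$ from $2^{n/3}$ (Theorem~\ref{thm:cg}). With bounded coefficients and many multipliers, the average gap is hard to distinguish between $0$ and $1-\epsilon$ (Theorem~\ref{thm:cgb}).
\item \textbf{One linkage exponent on one metric.}
It is NP-hard to distinguish optimal root-Hamming loss $0$ from $n/2-n^\epsilon$. Every hierarchy has loss at most $n/2$ (Theorem~\ref{thm:link}).
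\item \textbf{One penalty with one validation example.}
Zero loss is NP-complete to attain on nearly orthogonal $\{0,\pm1\}$ designs, for both the Lasso and the Elastic Net. Without the conditioning requirement, a $[0,1]$-valued Lasso validation loss is hard to distinguish between $0$ and $1$ (Theorem~\ref{thm:lasso}).
\end{enumerate}

\paragraph{Perturbations and path length.}
We determine the smoothed length of the Lasso path up to logarithmic factors in the range given in Theorem~\ref{thm:smooth}. We also improve the smoothed linkage bound (Theorem~\ref{thm:linksmooth}). Table~\ref{tab} compares the results with the best earlier ones that we know.

\begin{table}[htbp]\centering\small
\caption{Hardness gaps and expected path lengths. The theorems give the exact assumptions.}\label{tab}
\begin{tabularx}{\linewidth}{@{}p{.2\linewidth}XX@{}}\toprule
\textbf{Problem}&\textbf{Sharma~\cite{Sha26}}&\textbf{This paper}\\\midrule
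One aggregated cut&Small constant gap, many multipliers and programs&$0$ versus $1$, one multiplier and one program\\
Linkage root split&$0$ versus $1$ misplaced point&$0$ versus $n/2-n^\epsilon$\\
Lasso validation&Exact hardness, many examples, exponentially separated entries&$0$ versus $1$, one example, entries of magnitude at most $3$\\
Smoothed Lasso&$\widetilde O(nd^{5/2}/\sigma^2)$&$\widetilde O(d\sqrt n/\sigma)$, and $\widetilde\Theta(\sqrt{nd}/\sigma)$ in the range of Theorem~\ref{thm:smooth}\\
Smoothed linkage&$O(\kappa n^5\sqrt{\log n})$&$O(\kappa n^3\sqrt{\log n})$\\\bottomrule
\end{tabularx}
\end{table}

The next four sections state the results and describe the constructions. The appendices contain the proofs.

\section{Computational hardness of single-row cut configuration}
\paragraph{The aggregated-cut model.}
Let $I$ be the program $\max\{c^\top z:Az\le b,\ z\in\{0,1\}^n\}$ with $m$ rows. A vector $u\in[0,1]^m$ adds the Chv\'atal--Gomory (CG) cut $\lfloor u^\top A\rfloor z\le\lfloor u^\top b\rfloor$, giving a program $I^u$. As in~\cite{Sha26}, the bounds $0\le z\le1$ belong to every LP and carry no multipliers. Branch-and-bound then runs without presolve or further cuts. It computes an optimal vertex and branches on a fractional variable. It prunes only nodes that are infeasible, are integral, or have LP value at most that of the incumbent. The losses are the node count $\Tree_u(I)$ and
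\[
\Gap_u(I)=\frac{\mathrm{LP}(I^u)-\mathrm{IP}(I)}{\mathrm{LP}(I)-\mathrm{IP}(I)}\in[0,1].
\]

\begin{theorem}[Maximal gap for one multiplier]\label{thm:cg}
Given one knapsack program $I$ with $n$ binary variables, one row, and positive integer data, it is NP-hard to distinguish the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some $u\in[0,1]$ has $\Gap_u(I)=0$ and $\Tree_u(I)=1$.
\item Every $u\in[0,1]$ has $\Gap_u(I)=1$ and $\Tree_u(I)\ge2^{n/3}$, for all branching and node-selection rules.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:cg}]
The row contains a parity block, whose gap is closed by $u=1/2$, and further items of weights $a_j$. These weaken the cut by the sum of the fractional parts of the numbers $ua_j$. The cut closes the whole gap if the total weakening is below $1/2$, and closes nothing otherwise. We choose weights for which this inequality encodes \textsc{1-in-3-SAT}.
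\end{proof}

Adding zero rows gives the same result for every fixed $m$. Large coefficients are needed, since for fixed $m$ and polynomially bounded data the possible cuts can be enumerated~\cite{Sha26}. When $m$ grows, small data suffice.

\begin{theorem}[Nearly maximal gap with bounded coefficients]\label{thm:cgb}
Fix $\epsilon>0$. Given programs that share a multiplier vector, it is NP-hard to distinguish whether the minimum average of $\Gap_u$ is $0$ or at least $1-\epsilon$. This holds with matrix entries in $\{0,\pm1,\pm2\}$, right-hand sides in $\{0,1\}$, profits in $\{1,\dots,7\}$, and $O_\epsilon(1)$ variables and nonzero rows per program.
\end{theorem}

\section{Power-mean linkage and root-split inapproximability}
Power-mean linkage repeatedly merges two clusters $U,V$ of least score
\[
D_\alpha(U,V)=\Bigl(\frac1{|U||V|}\sum_{u\in U,\,v\in V}\delta(u,v)^\alpha\Bigr)^{1/\alpha}.
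\]
The cases $\alpha\in\{0,\pm\infty\}$ are defined by limits. If $C$ is a child of the root and $L\mid R$ is the target split, the root-Hamming loss is $\min\{|C\triangle L|,|C\triangle R|\}$. The two terms add up to the number $n$ of points, so the loss is at most $n/2$.

\begin{theorem}[Nearly maximal root-Hamming gap]\label{thm:link}
Fix $\epsilon>0$ and any tie-breaking rule. Given a rational metric on $n$ points with distances in $[1,2]$ and a target split, it is NP-hard to distinguish whether some $\alpha\in(1,2)$ has loss $0$ or every $\alpha\in[-\infty,\infty]$ has loss at least $n/2-n^\epsilon$.
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:link}]
In Sharma's metric, a failed clause attaches a point to a distinguished pair. We add two large groups. An intact pair joins one group and raises the score between the groups just enough to keep them apart until the root. Otherwise the groups merge with each other, and one of them is misclassified.
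\end{proof}

\begin{theorem}[Smoothed linkage path complexity]\label{thm:linksmooth}
Draw the pairwise distances of $n\ge2$ points independently from $[1,2]$ with densities at most $\kappa$. The expected number of real exponents at which the hierarchy changes is at most $2\kappa n^3\sqrt{\ln n}$.
\end{theorem}
The proof refines Sharma's pivotal-edge argument. It divides each transition among all edges of a tied merge, which saves the factor $n^2$ lost by charging a single edge.

\section{Scalar Lasso validation tuning with one example}
\paragraph{Regularization-path tuning.}
For a fixed $\lambda_2\ge0$, let
\[
\widehat w(\lambda)=\arg\min_w\ \tfrac12\|Xw-y\|_2^2+\lambda\|w\|_1+\tfrac{\lambda_2}2\|w\|_2^2 .
\]
This is the Lasso if $\lambda_2=0$ and the Elastic Net otherwise. A validation example $(x_{\rm val},y_{\rm val})$ has loss $V(\lambda)=(x_{\rm val}^\top\widehat w(\lambda)-y_{\rm val})^2$. We tune over all $\lambda>0$.

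\begin{theorem}[Validation hardness with bounded data]\label{thm:lasso}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $0<\epsilon\le1$ and an integer $\lambda_2\ge0$. Deciding whether $V(\lambda)=0$ for some $\lambda>0$ is NP-complete, even if $X,y,x_{\rm val}$ have entries in $\{0,\pm1\}$, $y_{\rm val}=1/16$, and $X^\top X$ has condition number at most $1+\epsilon$. On such training data it is also NP-complete to decide whether a given coefficient is ever nonzero.
\item Let $\lambda_2=0$. It is NP-hard to distinguish whether $V(\lambda)=0$ for some $\lambda>0$ or $V(\lambda)=1$ for all $\lambda>0$. This holds with $X$ of full column rank, integer training data of magnitude at most $3$, $x_{\rm val}$ a coordinate vector, $y_{\rm val}=1$, and $0\le V\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:lasso}]
The path evaluates a ReLU circuit whose input is $\lambda$. Two coefficients hold the positive and negative parts of each gate input. A pool of auxiliary coefficients cancels the $\ell_1$ penalty on the gates exactly. Scaling down each layer makes the Gram matrix close to a multiple of the identity. The circuit decodes $\lambda$ into an assignment and checks a formula. For (ii), a chain of doubling rows restores the output to unit scale.
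\end{proof}

\begin{remark}[The two parts cannot be combined]
For well-conditioned bounded integer data, $V$ has a polynomial Lipschitz constant, so grid search gives an additive approximation~\cite{Sha26}. Part (i) shows that exact tuning is hard even there. It extends to a rational $\lambda_2=a/b$ by using the instance for $ab$ and dividing $X$ and $y$ by $b$.
\end{remark}

\section{Perturbations and expected Lasso path length}
We use the model of Li and Singer~\cite{LS18}, which is also that of~\cite{Sha26}. Let $n\ge d\ge2$, $0<\sigma\le1$, and $\|y\|_2=1$. Let $X=X^h+G\in\mathbb R^{n\times d}$, where $\|X^h\|_{\rm op}\le1$ and the entries of $G$ are independent $N(0,\sigma^2/n)$. Write $K$ for the number of linear segments of the Lasso path, and put $\ell=\log_2(n/\sigma)$.

\begin{theorem}[Smoothed Lasso path length]\label{thm:smooth}
The following hold for an absolute constant $C$.
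\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E K\le C\ell\, d\sqrt n/\sigma$.
\item If $n\ge3d$, then $\E K\le C\ell^{3/2}\sqrt{nd}/\sigma$.
\item If $\sigma\le\sqrt{d/n}$ and $d\ge4\ell$, then some $(X^h,y)$ has $\E K\ge(2\ell)^{-C}\sqrt{nd}/\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:smooth}]
We use Sharma's leave-one-column-out crossing count. The residual satisfies $\|r'(\lambda)\|\le\|r(\lambda)\|/\lambda$, which removes the least singular value from the main term and gives (i). For (ii), we compare each crossing with a nearby event on which the column is inactive. All columns then see the same residual, and Cauchy--Schwarz saves a factor $\sqrt d$. For (iii), we build a block with $O(k)$ features and $2^k$ sign patterns whose optimality margins are of order $2^{-k}$.
\end{proof}
Thus the worst-case expectation is $\widetilde\Theta(\sqrt{nd}/\sigma)$ whenever $n\ge3d$ and $n2^{-d/4}\le\sigma\le\sqrt{d/n}$.

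\section{Related work}
\paragraph{Hardness of configuration.}
The closest work is~\cite{Sha26}. Besides the results in Table~\ref{tab}, it proves hardness for a scalar policy that generates several separately rounded cuts from tagged rows on many programs. Theorem~\ref{thm:cg} uses the standard single cut. Our linkage theorem uses Sharma's metric as a subroutine, and both smoothed upper bounds refine his arguments. The cutting-plane and Lasso reductions do not use his gadgets.

\paragraph{Cutting planes and Diophantine approximation.}
CG separation is NP-hard when the number of rows grows~\cite{CF96,Eis99}. Lagarias~\cite{Lag85} proved hardness of simultaneous Diophantine approximation by encoding variables as residues of one integer, and we borrow that idea. Eisenbrand and Rothvo\ss~\cite{ER09} treated one-sided approximation. Connections between CG cuts and Diophantine approximation appear in~\cite{AL14,RS13}. Our parity block is due to Jeroslow~\cite{Jer74}.

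\paragraph{Regularization paths and smoothed complexity.}
Mairal and Yu~\cite{MY12} gave exponentially long Lasso paths. Li and Singer~\cite{LS18} proved $K=O(n^{1.1}(d/(\delta\sigma))^6)$ with probability $1-\delta$. Our circuit uses iterated tent-like maps~\cite{Tel16} and ReLU clause tests~\cite{KBDJK17}. Quadratic programs are known to represent ReLU gates~\cite{AK17}. We realize a whole circuit exactly along one well-conditioned Lasso path. The coefficient-entry problem parallels the basis-entry problem of Disser and Skutella~\cite{DS15}. Our lower-bound block is built from repeated reflections, in the spirit of the Klee--Minty cube~\cite{KM72} and the smoothed shadow construction of~\cite{HLZ23}.

\section{Research directions}
\paragraph{Do maximal gaps persist for other algorithms?}
Our solver model excludes presolve and later rounds of cuts. We also do not improve the gradient-descent theorem of~\cite{Sha26}. A comparable gap for step-size tuning on smooth convex objectives would be of interest.

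\paragraph{What are the remaining smoothed rates?}
For $d\le n<3d$ our Lasso bounds differ by a factor of about $\sqrt d$. The lower bound does not cover $\sigma>\sqrt{d/n}$. For linkage we have no matching lower bound.

\appendix

\section{Hardness of ERM for one Chv\'atal--Gomory cut}\label{app:cg}
\subsection{A parity gadget with a rounding budget}
Write $\fr(t)=t-\lfloor t\rfloor$. Given columns $a_1,\dots,a_J\in\mathbb Z^m$ and an integer $r\ge0$, take binary variables $x_1,\dots,x_J$ and $y_1,\dots,y_{2r+1}$. Put $Y=\sum_iy_i$ and $c_j=\|a_j\|_1+1$, and consider
\begin{equation}\label{eq:ip}
\max\ Y+\sum_jc_jx_j\quad\text{subject to}\quad 2Ye_1+\sum_ja_jx_j\le(2r+1)e_1+\sum_ja_j .
\end{equation}
Call $u\in[0,1]^m$ \emph{accepted} if $u_1\ge1/2$ and
\[
\Phi(u):=(2r+1)(u_1-\tfrac12)+\sum_j\fr(u^\top a_j)<\tfrac12 .
\]
An accepted vector has $u_1<1$ and $\fr(u^\top a_j)<1/2$ for every $j$.

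\begin{lemma}[All-or-nothing cut]\label{lem:gadget}
In \eqref{eq:ip}, an accepted $u$ has $\Gap_u=0$ and $\Tree_u=1$. Every other $u$ has $\Gap_u=1$ and $\Tree_u\ge2^{r+2}-1$.
\end{lemma}
\begin{proof}
Let $C=\sum_jc_j$. The first row reads $Y\le r+\frac12+\frac12\sum_ja_{j1}(1-x_j)$, and $c_j>a_{j1}/2$. Hence the LP value is $C+r+\frac12$, attained exactly on the face $F=\{x=\one,\ Y=r+\frac12\}$. The objective is integral on binary points, so the integer optimum is $C+r$, attained at $x=\one$, $Y=r$. The cut is
\[
\lfloor2u_1\rfloor Y\le\bigl\lfloor r+\tfrac12+\Phi(u)\bigr\rfloor+\sum_j\lfloor u^\top a_j\rfloor(1-x_j).
\]
If $u$ is accepted, the first two floors equal $1$ and $r$. Since $c_j>\lfloor u^\top a_j\rfloor$, the new optimal face is $\{x=\one,\ Y=r\}$. Its vertices are integral.

If $u$ is not accepted, all of $F$ satisfies the cut. For $u_1<1/2$ the left side is zero and the right side is nonnegative on $F$. For $1/2\le u_1<1$ the right side is at least $r+1$. For $u_1=1$ it is at least $2r+1$. Thus $\Gap_u=1$. A node that fixes at most $r$ variables, all among the $y_i$, still meets $F$. Its optimum lies in $F$, so it cannot be pruned and must branch on some $y_i$. The tree is therefore complete to depth $r+1$.
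\end{proof}

\subsection{The single-row reduction}
\begin{proof}[Proof of Theorem~\ref{thm:cg}]
We reduce from positive \textsc{1-in-3-SAT}~\cite{Sch78}. Given $M$ triples $C\subseteq[T]$, the problem asks for $b\in\{0,1\}^T$ with exactly one true variable in each triple. Choose a power of two $p_0\ge8(T+M)$ such that $(p_0,2p_0)$ contains distinct primes $p_1,\dots,p_T$. By the prime number theorem, $p_0$ can be taken polynomially bounded. Put $Q=16(r+1)p_0p_1\cdots p_T$.

Write $\xi_C=\sum_{i\in C}\xi_i$, and list the following linear forms in $\xi_0,\dots,\xi_T$:
\[
\xi_0\ \ (p_0/4\text{ times}),\qquad \xi_i,\ \xi_0-\xi_i\ \ (i\in[T]),\qquad \xi_0-\xi_C,\ 2\xi_C-\xi_0\ \ (\text{each }C).
\]
Use \eqref{eq:ip} with $m=1$ and three kinds of weights.
\begin{enumerate}[label=(\alph*)]
\item For each listed form $g=\sum_ig_i\xi_i$, the integer $a_g\in[1,Q]$ congruent to $\sum_ig_iQ/p_i$ modulo $Q$.
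\item The weight $Q/2+1$.
\item The weights $2^kQ$ for $0\le k\le\lceil\log_2Q\rceil$.
\end{enumerate}
There are $J\le\operatorname{poly}(T,M)+O(\log(r+1))$ weights, so a polynomially bounded $r$ satisfies $r>J$. Then $n=J+2r+1\le3r$. By Lemma~\ref{lem:gadget}, it suffices to show that an accepted multiplier exists exactly when the instance has a solution.

Suppose $u=\frac12+v/Q$ with an integer $0\le v<Q/2$, and set $\xi_i=\fr(v/p_i)$. Each $a_g$ is even and $4\mid Q$. The three kinds of weights therefore contribute the fractional parts
\begin{equation}\label{eq:parts}
\fr(g(\xi)),\qquad \fr\bigl(\tfrac{v+1}2+\tfrac vQ\bigr),\qquad 0.
\end{equation}

\emph{Completeness.} Given a solution $b$, choose $0\le v<p_0\cdots p_T$ with $v\equiv1\pmod{p_0}$ and $v\equiv b_i\pmod{p_i}$. Then $v$ is odd, $\xi_0=1/p_0$, and $\xi_0/2<\xi_C<\xi_0$ for all $C$. Every listed form lies in $[0,\xi_0]$. The two forms of a variable sum to $\xi_0$, and those of a triple sum to $\xi_C$. Hence
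\[
\Phi(u)\le\frac14+\frac{T+M}{p_0}+\frac{(2r+2)v}Q<\frac12 .
\]

\emph{Soundness.} Let $u$ be accepted and put $\theta=\fr(uQ)$. The weights (c) give $\fr(2^kuQ)=2^k\theta<1/2$ by induction on $k$, so $\theta<1/(2Q)$. Let $u'=u-\theta/Q$. This is a multiple of $1/Q$ and is at least $1/2$. For an integer $1\le a\le Q$ we have $\fr(u'a)\le1-1/Q$ and $a\theta/Q<1/Q$, so $\fr(u'a)\le\fr(ua)$. Thus $u'=\frac12+v/Q$ is also accepted, and \eqref{eq:parts} applies to it.

Weight (b) forces $v$ to be odd, so $\xi_0$ is an odd multiple of $1/p_0$. Its $p_0/4$ copies then force $\xi_0=1/p_0$. Each $\xi_i$ is below $1/2$. A form with value in $(-1/2,0)$ has fractional part above $1/2$, so $\xi_i\le\xi_0$. Since $2/p_i>\xi_0$, we get $\xi_i=b_i/p_i$ with $b_i\in\{0,1\}$. Both forms of a triple are now at least $-2/p_0>-1/2$, and are therefore nonnegative. This gives $\xi_0/2\le\xi_C\le\xi_0$, which holds only if exactly one variable of $C$ is true.
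\end{proof}

\subsection{Bounded coefficients}
\begin{proof}[Proof of Theorem~\ref{thm:cgb}]
For formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiability from the case where every assignment satisfies at most $9/10$ of the clauses~\cite{Has01}. Let the formula have $T$ variables. Choose $k\ge1$ with $0.9^k\le\epsilon$, and let $p=2^s$ be the least power of two above $20k$. We build one program \eqref{eq:ip} with $r=0$ for each ordered $k$-tuple of clauses.

The multipliers include $\xi_{i,j}$ for $0\le i\le T$ and $1\le j\le s$, with $u_1=\xi_{0,1}$. Put $\xi_i=\xi_{i,s}$. A column is an integer linear form in the multipliers. We \emph{impose} $g\equiv0\pmod1$ by including the columns $g$ and $-g$. Together they contribute $0$ to $\Phi$ if the congruence holds and $1$ otherwise. We \emph{charge} $g$ by taking a fresh multiplier $\omega$, imposing $\omega-g\equiv0$, and including the column $\omega$.

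For $i=0$ and each variable $i$ in the tuple, impose $2\xi_{i,1}\equiv0$ and $2\xi_{i,j+1}-\xi_{i,j}\equiv0$ for $1\le j<s$. Charge $\xi_0$ a total of $p/4$ times. For each variable in the tuple, charge its two literal forms $\xi_i$ and $\xi_0-\xi_i$. For each clause in the tuple, charge the sum of its three literal forms minus $\xi_0$. All columns have entries in $\{0,\pm1,\pm2\}$ and $\ell_1$ norm at most $6$. Opposite columns cancel on the right side of \eqref{eq:ip}, which is therefore a $0/1$ vector.

If $b$ satisfies the formula, set $\xi_{0,j}=2^{-j}$ and $\xi_{i,j}=b_i2^{-j}$, and let each $\omega$ equal its form. Every program then has $\Phi\le1/4+3k/p+2k/p<1/2$.

Conversely, given $u$, set $b_i=1$ exactly when $\fr(\xi_i)=1/p$. Suppose one program accepts $u$. Its congruences give $u_1=1/2$, so $\xi_0$ is an odd multiple of $1/p$. Its other $\xi_i$ are multiples of $1/p$. As in the preceding proof, the charges force $\xi_0=1/p$ and $\fr(\xi_i)\in\{0,1/p\}$. A clause of the tuple falsified by $b$ would contribute $1-1/p$. So $b$ satisfies all $k$ clauses. In the negative case at most a $0.9^k$ fraction of the programs accept, and the others have $\Gap_u=1$.
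\end{proof}

\section{Gap amplification and smoothing for power-mean linkage}\label{app:link}
\subsection{The base metric}
\begin{proposition}[Sharma~\cite{Sha26}]\label{prop:base}
From a $3$-CNF formula one can compute in polynomial time a rational metric on $S_0=L_0\sqcup R_0$ with distances in $[1,2]$ and $|R_0|=2$. Under any resolution of ties, $R_0$ first forms as a cluster at score $1$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the formula is satisfiable, then for some $\alpha\in(1,2)$ the next merge of $R_0$ has score above $1.9$.
\item Otherwise, for every $\alpha\in[1,\infty]$ the next merge of $R_0$ has score at most $1.62$.
\end{enumerate}
\end{proposition}
These facts come from the lemmas on the assignment clock, guard confinement, and the successful-prefix schedule in the linkage appendix of~\cite{Sha26}. In case (i), $R_0$ merges at the root with score at least $1.99$. In case (ii) with $\alpha\le2$, it is joined by a falsified probe at score below $1.6$ or by a guard at score at most $1.62$. For $\alpha>2$, the upper guard has score $1.6$ to $R_0$ and a larger score to every available cluster inside $L_0$.

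Merge scores never decrease along a run, because $D_\alpha(U\cup V,W)\ge\min\{D_\alpha(U,W),D_\alpha(V,W)\}$.

\subsection{Two amplifying groups}
\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let $T=|S_0|$, and choose a polynomially bounded even $M\ge\max\{100T,T^{1/\epsilon}\}$. Put $a=1.7$ and $\eta=1/(20M)$. Add groups $H$ and $Z$ of $M$ points each, with internal distances $1$ and
\[
\delta(H,R_0)=a,\qquad\delta(Z,L_0)=a+2\eta,\qquad\delta(H,L_0)=\delta(Z,R_0)=2 .
\]
Give half of the $H$--$Z$ pairs distance $a-\eta$ and the other half $a+\eta$. All distances lie in $[1,2]$, so this is a metric. The target is $(L_0\cup Z)\mid(R_0\cup H)$.

For every $\alpha$, both groups assemble before they merge with any outside point. Until one of them does so, the merges inside $S_0$ form a legal run on $S_0$.

\emph{Soundness.} Let the formula be unsatisfiable. If $\alpha<1$, then $D_\alpha(H,Z)<D_1(H,Z)=a$, while all other scores involving $H$ or $Z$ are at least $a$. If $\alpha\ge1$, then $a\le D_\alpha(H,Z)\le a+\eta$. In this case $R_0$ gains a point of $L_0$ before either group can merge. From then on, at least a third of every cluster inside $S_0$ belongs to $L_0$. Such a cluster has score at least $(2a+2)/3=1.8$ to $H$ and at least $a+2\eta$ to $Z$.

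In both cases $H$ and $Z$ merge with each other first, so they lie in the same child of the root. With $n=2M+T$, the loss is at least $M=n/2-T/2\ge n/2-n^\epsilon$.

\emph{Completeness.} Take $\alpha$ from Proposition~\ref{prop:base}(i). Since $D_\alpha(H,Z)>a$, the first merge of either group creates $H'=H\cup R_0$. Consider a later state consisting of $H'$, a cluster $Z'=Z\cup C$ with $C\subseteq L_0$, and at least one further cluster $U\subseteq L_0$. We show that the next merge does not involve $H'$.

Let $k=|C|$. On $[1,2]$ the function $t^\alpha$ has slope at least $1$ and range of length at most $3$. We have
\begin{equation}\label{eq:zu}
(M+k)D_\alpha(Z',U)^\alpha\le M(a+2\eta)^\alpha+k2^\alpha ,
\end{equation}
which implies $D_\alpha(Z',U)^\alpha\le2^\alpha-1/4$. Every nonempty $U'\subseteq L_0$ has the larger value $D_\alpha(H',U')^\alpha\ge2^\alpha-6/M$. Moreover,
\[
D_\alpha(Z,H')\ge D_1(Z,H')=a+\frac{0.6}{M+2}\ge a+2\eta+\frac{0.4}M .
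\]
Splitting $Z'$ into $Z$ and $C$ gives
\[
(M+k)D_\alpha(Z',H')^\alpha\ge M(a+2\eta)^\alpha+0.4+k2^\alpha-6k/M .
\]
This exceeds the right side of \eqref{eq:zu}, since $6k/M\le0.06$. By induction, $H'$ next merges at the root, and the loss is zero.
\end{proof}

\subsection{Fractional charging of transitions}
\begin{proof}[Proof of Theorem~\ref{thm:linksmooth}]
The log-distances $\zeta_e\in[0,\ln2]$ have densities at most $2\kappa$. Identify a candidate merge $P$ with its set of cross edges, and let $F_P$ be its log-score. The log-linkage derivative lemma of~\cite{Sha26} states that $F_P$ is analytic and that, for $e\in P$,
\[
\frac{\partial F_P}{\partial\zeta_e}=p_e:=\frac{\exp(\alpha\zeta_e)}{\sum_{f\in P}\exp(\alpha\zeta_f)},\qquad
0\le\frac{\partial F_P}{\partial\alpha}\le W(\alpha):=\min\Bigl\{\frac{\ln^22}8,\frac{2\ln n}{\alpha^2}\Bigr\}.
\]
Fix $e$ and all other distances. Run linkage with the merge containing $e$ forbidden, breaking ties lexicographically. This constrained run does not depend on $\zeta_e$. A nonzero exponential sum has finitely many real zeros, so the run is constant on the open intervals between finitely many exceptional exponents.

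At step $i\le n-2$, let $P$ be the forbidden merge and $Q$ the selected one. The equation $F_P=F_Q$ has at most one solution $\zeta_e=\vartheta_{e,i}(\alpha)$. Almost surely it fails at all exceptional exponents. Elsewhere, implicit differentiation gives $p_e|\vartheta_{e,i}'|\le W$ wherever $\vartheta_{e,i}\in[0,\ln2]$. The weighted area formula yields
\begin{equation}\label{eq:area}
\E\sum_{\alpha:\ \vartheta_{e,i}(\alpha)=\zeta_e}p_e\ \le\ 2\kappa\int_{\mathbb R}W(\alpha)\,d\alpha=4\kappa\ln2\sqrt{\ln n}.
\end{equation}

If the true hierarchy changes at $\alpha$, its run at $\alpha$ has a tie for the least score. Let the first tie occur at step $i$, and let $P$ be a tied merge. For each $e\in P$, the constrained run agrees with the true run before step $i$, so $\vartheta_{e,i}(\alpha)=\zeta_e$. The weights $p_e$ of these edges sum to one. Summing \eqref{eq:area} over all $\binom n2(n-2)$ pairs $(e,i)$ proves the bound.
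\end{proof}

\section{Circuit evaluation along a Lasso path}\label{app:lasso}
\subsection{A circuit that decodes the penalty}
Write $t^+=\max\{t,0\}$. For $\mu>0$ put $q_i=(i-\mu)^+$ for $i=1,2,3$, and
\[
a=q_3-q_2-q_1,\qquad x_1=q_2-2q_1 .
\]
The pair $(a,x_1)$ equals $(\mu,\mu)$ on $(0,1]$, $(1,2-\mu)$ on $[1,2]$, and $((3-\mu)^+,0)$ on $[2,\infty)$. Given a $3$-CNF formula, define
\[
x_{i+1}=3x_i-(3x_i-a)^+-(3x_i-2a)^+\in[0,a].
\]
Give the positive and negative literals of variable $i$ the values $(6x_i-3a)^+$ and $(3a-6x_i)^+$. For a clause $C$, let $s_C$ be the sum of its literal values. Set
\[
F=\Bigl(a-\sum_C(a-s_C)^+\Bigr)^+,\qquad\text{so that}\qquad0\le F\le a\le\min\{1,\mu\}.
\]

\begin{lemma}[Clause readout]\label{lem:circuit}
If the formula is satisfiable, then $F=1$ for some $\mu\in[1,2]$. Otherwise $F=0$ for every $\mu>0$.
\end{lemma}
\begin{proof}
When $a=1$, the recursion maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. By backward induction, some $x_1\in[0,1]$ puts $x_i$ in the second interval for all true variables and in the first for all false ones. True literals then have value at least $1$, so a satisfying assignment gives $F=1$. For any $\mu$, declare variable $i$ true when $x_i>a/2$. A falsified clause has $s_C=0$, which forces $F=0$.
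\end{proof}

All intermediate values are nonnegative, so ReLU gates can copy them between layers. We obtain a layered ReLU circuit of polynomial size, with no biases and with integer weights $|W_{kj}|\le6$. Its inputs are $q_1,q_2,q_3$. Its first layer computes $a$ and $x_1$, and its last layer $h$ computes $F$ and $a-F$.

\subsection{Exact cancellation of the penalty}
Introduce a coordinate for each input and two coordinates $v_k,v_k'$ for each gate. Let $N$ be the number of these \emph{circuit coordinates}. Let $L$ be the least power of two with $L\ge100N/\epsilon^2$, and add \emph{pool coordinates} $t_1,\dots,t_L$. Put $z_k=L^{-1}\sum_jW_{kj}v_j$, where $v_j$ means the input coordinate if $j$ is an input. Let $\Sigma=\sum_k(v_k+v'_k)$, summed over the gates, and define
\[
\Psi(w)=\frac12\sum_{i=1}^3(q_i-i)^2+\sum_k\Bigl[\frac12(z_k-v_k+v_k')^2+v_kv_k'\Bigr]+\frac12\sum_{l=1}^L\Bigl(t_l+\frac\Sigma L-4\Bigr)^2 .
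\]
Write $\Psi(w)=\frac12w^\top Gw-c^\top w+\text{const}$. Then $L^2G$ is integral and every $c_i$ lies in $\{1,2,3,4\}$.

\begin{lemma}[Exact simulation]\label{lem:sim}
We have $\|G-I\|_{\rm op}\le\epsilon/5$. For every $\mu>0$, the unique minimizer of $\Psi(w)+\mu\|w\|_1$ is given by
\[
q_i=(i-\mu)^+,\qquad v_k=z_k^+,\qquad v_k'=(-z_k)^+,\qquad t_l=(4-\mu)^+-\Sigma/L .
\]
In particular, a gate in layer $j$ has $v_k$ equal to $L^{-j}$ times its circuit value.
\end{lemma}
\begin{proof}
The bracket in $\Psi$ equals $\frac12v_k^2+\frac12(v_k')^2+\frac12z_k^2-z_k(v_k-v_k')$. The circuit block of $G-I$ thus has entries of magnitude at most $36N/L^2+6/L+1/L\le8/L$. The pool block of $G$ is the identity. Pool--gate entries are $1/L$, and pool--input entries are zero. Hence $\|G-I\|_{\rm op}\le8N/L+\sqrt{N/L}\le\epsilon/5$, and $\Psi$ is strictly convex.

At the stated point, $|z_k|\le\min\{1,\mu\}$. This holds in the first layer and propagates because $6N/L\le1$. For $\mu\ge3$ all gates vanish, and for $\mu<3$ we have $t_l\ge1-N/L>0$. So the point is nonnegative. The residuals $z_k-v_k+v_k'$ vanish, and each pool residual equals $-\bar\mu$, where $\bar\mu=\min\{\mu,4\}$. Therefore
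\[
\partial_{q_i}\Psi=-\min\{\mu,i\},\quad\partial_{t_l}\Psi=-\bar\mu,\quad\partial_{v_k}\Psi=v_k'-\bar\mu,\quad\partial_{v_k'}\Psi=v_k-\bar\mu .
\]
Each derivative lies in $[-\mu,\mu]$, and it equals $-\mu$ if its coordinate is positive. These are the optimality conditions.
\end{proof}

\subsection{Realization by bounded training data}
\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Split the pool into halves. For $i=1,2$, let $g_i$ be the indicator vector of the $i$th half together with all gate coordinates. Put $G'=G-(g_1g_1^\top+g_2g_2^\top)/L$. This matrix has no pool--circuit entries. Each pool row of $G'-I$ has $\ell_1$ norm $1/2$, and each circuit row has $\ell_1$ norm at most $10N/L\le1/2$.

Let $D$ be the least positive multiple of $16L^2$ with $D\ge10\lambda_2/\epsilon$. The integer matrix $A=DG'-\lambda_2I$ satisfies $d_i:=A_{ii}-\sum_{j\ne i}|A_{ij}|\ge D/4$. The rows of $X$ are
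\begin{itemize}
\item $D/L$ copies of each of $g_1$ and $g_2$,
\item $|A_{ij}|$ copies of $e_i+\operatorname{sign}(A_{ij})e_j$ for each $i<j$,
\item $d_i$ copies of $e_i$ for each $i$.
\end{itemize}
Give response $1$ to $Dc_i/16\le d_i$ copies of $e_i$ for each $i$, and response $0$ to all other rows. There are polynomially many rows, and
\[
X^\top X+\lambda_2I=DG,\qquad X^\top y=Dc/16 .
\]
The condition number of $X^\top X$ is at most $(1+0.2\epsilon)/(1-0.3\epsilon)\le1+\epsilon$. At $\lambda=D\mu/16$, the vector $16\widehat w(\lambda)$ is the minimizer in Lemma~\ref{lem:sim}.

For (i), let $x_{\rm val}$ be $+1$ at $q_3$ and $-1$ at $q_1$, $q_2$, and the coordinate $v_k$ of the output $a-F$. The prediction is $(a-L^{-h}(a-F))/16$. It equals $1/16$ exactly when $a=F=1$. The coefficient of the other output is $L^{-h}F/16$. Lemma~\ref{lem:circuit} gives both hardness claims. Both problems are in NP. After guessing the sign pattern of $\widehat w$, all conditions are linear equations and inequalities in $(w,\lambda)$.

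For (ii), take $\lambda_2=0$ and $\epsilon=1$. Let $u_0$ be the coordinate $v_k$ of the output $F$, and put $m=\log_2(16L^h)$. Add coordinates $u_1,\dots,u_m,t_*$, and add to $\Psi$ the terms
\[
\frac12\sum_{i=1}^m(u_i-2u_{i-1})^2+\frac12\Bigl(t_*+\sum_{i=1}^mu_i-48\Bigr)^2 .
\]
Each square is realized by $D$ further rows, with response $0$ or $48/16=3$. Their triangular form preserves full column rank. Extend the old minimizer by $u_i=2^iu_0$ and $t_*=(48-\mu)^+-\sum_{i\ge1}u_i$. The sum is at most $32$ and vanishes for $\mu\ge3$, so $t_*\ge0$. The old partial derivatives are unchanged, and the new ones equal $-\min\{\mu,48\}$. The extended point is therefore optimal. The fitted coefficient of $u_m$ is $F$, and validating it against target $1$ gives $V=(1-F)^2$. Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

\section{Upper and lower bounds on smoothed Lasso paths}\label{app:smooth}
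Put $\tau=\sigma/\sqrt n$. Norms are Euclidean or operator norms, and $C$ denotes absolute constants. Almost surely $X$ has full column rank. Every fixed moment of $\|X\|$ is bounded by a constant. On a Lasso segment with support $S$ and signs $s$, the residual is
\begin{equation}\label{eq:res}
r=(I-\Pi_S)y+\lambda b,\qquad b=X_S(X_S^\top X_S)^{-1}s,
\end{equation}
where $\Pi_S$ projects onto the span of $X_S$. The two summands are orthogonal, so
\begin{equation}\label{eq:speed}
r^\top b=\lambda\|b\|^2,\qquad\|b\|\le\|r\|/\lambda,\qquad\|b\|\le\sqrt d/\sigma_{\min}(X_S).
\end{equation}

\subsection{Crossing counts}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}\textup{(i)}]
Let $x_j$ be column $j$ of $X$, with mean $\mu_j$. Let $A$ be $X$ without this column, and put $\beta=\|A\|$. Let $r(\lambda)$ be the Lasso residual for $A$ and $b$ its right derivative. All these depend on $j$. The optimality conditions show that $\widehat w_j(\lambda)=0$ exactly when $|x_j^\top r|\le\lambda$. Every kink is a boundary point of the zero set of some coefficient. So $K\le1+\sum_jZ_j$, where $Z_j$ counts the solutions $\lambda>0$ of $x_j^\top r=\pm\lambda$. For $\lambda>\beta$ we have $r=y$, and there is at most one solution.

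Condition on $A$. The variable $\xi=x_j^\top r$ is Gaussian with standard deviation $\nu=\tau\|r\|$. Let $f$ be its density, and let $b_\perp$ be the component of $b$ orthogonal to $r$. By \eqref{eq:speed}, the derivative of $\xi\mp\lambda$ at a zero is
\[
x_j^\top b_\perp\pm\bigl(\lambda^2\|b\|^2/\|r\|^2-1\bigr).
\]
The first term is independent of $\xi$, and the second has magnitude at most $1$. The Kac--Rice formula on each affine piece gives
\begin{equation}\label{eq:rice}
\E K\le1+d+\sum_j\int_0^\infty\E I_j\,d\lambda,\quad
I_j=\one\{\lambda\le\beta\}\bigl(f(\lambda)+f(-\lambda)\bigr)\bigl(|\mu_j^\top b_\perp|+\tau\|b\|+1\bigr).
\end{equation}
For $\lambda\le\beta$ we have $\|r\|\ge\lambda/\beta$, because either some column is active or $r=y$. Since $2f\le1/\nu$,
\begin{equation}\label{eq:basic}
I_j\le\one\{\lambda\le\beta\}\frac{2\|b\|+1}{\tau\|r\|}\le\one\{\lambda\le\beta\}\frac{2+\beta}{\tau\lambda}.
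\end{equation}
Using $\one\{\lambda\le\beta\}\le\beta/\lambda$, the range $\lambda\ge n$ contributes at most $C/\tau$ to \eqref{eq:rice}.

For small $\lambda$, rotate so that $y=e_n$. Let $\omega$ be the least singular value of the first $n-1$ rows of $A$. Then $\|b\|\le\sqrt d/\omega$. Also $\|y-Aw\|\ge\omega/(2\beta)$ for every $w$, as one sees by separating the cases $\|w\|\le1/(2\beta)$ and $\|w\|>1/(2\beta)$. Hence
\begin{equation}\label{eq:small}
I_j\le2\beta(2\sqrt d+\beta)/(\tau\omega^2).
\end{equation}
If $\omega\le t$, one of the truncated columns is within distance $t\sqrt d$ of the span of the others. Thus $\Pr(\omega\le t)\le d^{3/2}t/\tau$ and $\E\omega^{-1/2}\le(n/\sigma)^C$. Take the geometric mean of \eqref{eq:basic} and \eqref{eq:small} with weights $7/8$ and $1/8$. Cauchy--Schwarz then gives $\E I_j\le(n/\sigma)^C\lambda^{-7/8}$. So for some $\lambda_0=(n/\sigma)^{-O(1)}$, the range $\lambda\le\lambda_0$ contributes at most $1$.

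On the remaining range, $\int_{\lambda_0}^nd\lambda/\lambda=O(\ell)$, and \eqref{eq:basic} proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}\textup{(ii)}]
By the preceding proof, it suffices to show that $\sum_j\E I_j\le CT\sqrt d/(\tau\lambda)$ with $T=\sqrt{2\ln d}\ge1$. Let $E_j$ be the event $\lambda/2<|\xi|<\lambda$. We claim that
\begin{equation}\label{eq:compare}
f(\lambda)+f(-\lambda)\le C\Bigl(\frac T\nu+\frac1\lambda\Bigr)\Pr(E_j\mid A)+\frac1{d\nu}.
\end{equation}
If $\lambda$ is more than $T\nu$ from the mean of $\xi$, then $f(\lambda)\le1/(2d\nu)$. Otherwise $f\ge e^{-3/2}f(\lambda)$ on the interval of length $\min\{\nu/T,\lambda/2\}$ to the left of $\lambda$. The point $-\lambda$ is symmetric, and \eqref{eq:compare} follows. By the estimate in \eqref{eq:basic}, its last term contributes at most $C/(\tau\lambda)$ to $\sum_j\E I_j$.

On $E_j$, coordinate $j$ is inactive near $\lambda$. There $r$ and $b$ coincide with the residual $\bar r$ of the full problem and its right derivative $\bar b$, which do not depend on $j$. Also $\one_{E_j}\le2|x_j^\top\bar r|/\lambda$. Cauchy--Schwarz, $\|X^h\|\le1$, and $d\tau\le\sqrt d$ give
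\[
\sum_j\one_{E_j}\bigl(|\mu_j^\top\bar b_\perp|+\tau\|\bar b\|+1\bigr)\le2\sqrt d\,\|\bar b\|+\min\bigl\{d,\ 2\sqrt d\,\|X\|\,\|\bar r\|/\lambda\bigr\}.
\]
Multiply by $T/(\tau\|\bar r\|)+1/\lambda$ and use \eqref{eq:speed}. The result is at most
\[
\frac1\lambda\Bigl(\frac{2T\sqrt d\,(1+\|X\|)}\tau+\frac{2d}{\sigma_{\min}(X)}+d\Bigr).
\]
Finally, project $X$ onto an $(n-d)$-dimensional subspace orthogonal to the columns of $X^h$. This gives a centered Gaussian matrix. A standard Gaussian $k\times d$ matrix with $d\ge2$ and $k\ge d+2$ has $\E\sigma_{\min}^{-1}\le e\sqrt k/(k-d)$~\cite[Section~10.1]{HMT11}. Since $n\ge3d$, we obtain $\E\sigma_{\min}(X)^{-1}\le3e/\sigma$. The inequality $d/\sigma\le\sqrt d/\tau$ finishes the proof.
\end{proof}

\subsection{A reflection block with large margins}
\begin{lemma}[Reflection block]\label{lem:block}
For each $k\ge1$ there is a Lasso instance with $k+2$ rows, $2k+2$ columns, design entries in $[-1,1]$, and responses of magnitude at most $25k$, which has $2^k$ different supports at penalties in $[10k,20k]$. At each of these penalties, active coefficients are at least $2^{-k}$, inactive correlations have magnitude at most $\lambda-2^{-k-1}$, and $\sigma_{\min}(X_S)\ge(k+2)^{-2}$.
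\end{lemma}
\begin{proof}
The coordinates are $m_0$, $t$, and $v_i,v_i'$ for $i\in[k]$. Put $m_i=v_i+v_i'$, $\phi_i=2^{-i}/(40k)$, and $b_i=(2(k-i)+3)2^{-i}$. The entries of $Xw-y$ are
\[
\rho_0=m_0-15k,\qquad\rho_i=v_i-v_i'-m_{i-1}+b_i,\qquad\rho_*=t+\sum_{i=1}^k(1-\phi_i)m_i-25k .
\]
Fix $s\in\{\pm1\}^k$ and $\lambda\in[10k,20k]$. Define
\[
F_k=\phi_k\lambda,\quad F_i=\phi_i\lambda+s_{i+1}F_{i+1},\qquad m_k=2^{-k},\quad m_{i-1}=b_i+s_i(m_i+F_i).
\]
Since $|F_i-\phi_i\lambda|\le\lambda\sum_{j>i}\phi_j$, we have $2^{-k-2}\le F_i\le2^{-i}$. Backward induction then gives $2^{-k}\le m_i\le(2(k-i)+1)2^{-i}$ for $0\le i\le k$.

Set $(v_i,v_i')=(m_i,0)$ if $s_i=1$ and $(0,m_i)$ otherwise, so that $\rho_i=-s_iF_i$. Choose $t$ so that $\rho_*=-\lambda$. Then $t\ge5k-\sum_{i\ge1}m_i\ge1$. The derivative of $\frac12\|Xw-y\|^2$ is $-\lambda$ at $t$ and at the positive member of each pair. It is $2F_i-\lambda$ at the zero member, and $m_0-15k+s_1F_1$ at $m_0$.

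The continuous function $\lambda+m_0+s_1F_1$ is below $15k$ at $\lambda=10k$ and above it at $\lambda=20k$. At some $\lambda_s$ it equals $15k$. There all optimality conditions hold with the stated margins. The active matrix is triangular, and its first $k+1$ rows are bidiagonal with entries $\pm1$. Its inverse has entries of magnitude at most $k$, which gives the singular-value bound. Full rank and the strict inactive inequalities make the solution unique, so the $\lambda_s$ are distinct.
\end{proof}

\subsection{Perturbing many blocks}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}\textup{(iii)}]
\emph{Distinct kinks.} Almost surely, the zero sets of two coefficients $j\ne j'$ have no common boundary point $\lambda>0$. At such a point $|x_j^\top r|=|x_{j'}^\top r|=\lambda$, with $r$ given by \eqref{eq:res} for a support $S$ containing neither index. Fix $S$ and its signs, and condition on $X_S$ and $x_j$. Almost surely at most two penalties satisfy the equation for $j$. The independent column $x_{j'}$ satisfies its equation there with probability zero. In particular $K\ge d$ almost surely, since all least-squares coefficients are nonzero.

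\emph{The instance.} Put $\eta=\sigma\sqrt{d/n}$. By hypothesis $\sigma^2\le\eta$, and we must show $\E K\ge(2\ell)^{-C}d/\eta$. Let $k$ be the largest integer with $2^k\le(2\ell)^{-C_0}/\eta$, where $C_0$ is a large constant. If $k<1$, the bound $K\ge d$ suffices. Otherwise $1\le k\le\ell$. Below, $P$ denotes quantities bounded by fixed powers of $2\ell$ that do not depend on $C_0$.

Form $(X_0,y_0)$ as the direct sum of $B=\lfloor d/(2k+2)\rfloor\ge d/(8\ell)$ copies of the block, padded with zero rows and columns. Only the first $d$ rows can be nonzero, $\|X_0\|\le P$, and $\|y_0\|\le P\sqrt d$. Take $X^h=X_0/\|X_0\|$ and $y=y_0/\|y_0\|$. Scaling does not change $K$. So we may work with $y_0$ and $X=X_0+G$, where the entries of $G$ have standard deviation $\tau_0=\|X_0\|\tau$. Note that $\tau_0\sqrt d\le P\eta$.

\emph{Stability of one support.} Let $G_1$ be the first $d$ rows of $G$. The set
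\[
\Omega=\{G:\|G_1\|\le4\tau_0\sqrt d,\ \|G\|\le4\tau_0\sqrt n\}
\]
has probability at least $1-2e^{-2d}>0.99$. On it,
\[
\|X^\top X-X_0^\top X_0\|\le2\|X_0\|\|G_1\|+\|G\|^2\le P\eta,\qquad\|G^\top y_0\|\le P\eta\sqrt d .
\]
Fix one penalty $\lambda_s$, and let $S$ be its unperturbed support in all blocks. Define
\[
w_S=(X_S^\top X_S)^{-1}(X_S^\top y_0-\lambda_s\one),\qquad\Gamma(G)=\bigl(w_S,\ X^\top y_0-X^\top X_Sw_S\bigr).
\]
For large $C_0$, Lemma~\ref{lem:block} gives $\|(X_S^\top X_S)^{-1}\|\le P$ on $\Omega$, and hence $\|w_S\|\le P\sqrt d$. The resolvent identity now shows that $\|\Gamma(G)-\Gamma(0)\|\le P\eta\sqrt d$ on $\Omega$, and that $\Gamma$ is $P\sqrt d$-Lipschitz on $\Omega$ in the Frobenius norm.

Let $\varphi$ be one coordinate of $\Gamma(G)-\Gamma(0)$. Permuting the blocks preserves $\Omega$ and the law of $G$. If $\varphi$ belongs to a block, it follows that $\E[\varphi^2\one_\Omega]\le P\eta^2d/B\le P\eta^2$. If $\varphi$ belongs to a padding column, it is the inner product of that Gaussian column with the independent vector $y_0-X_Sw_S$. This vector has norm at most $P\sqrt d$ on $\Omega$, so the same bound holds.

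By Markov's inequality, $\{G\in\Omega:|\varphi|\le P\eta\}$ has probability at least $1/2$. By Gaussian isoperimetry, $G$ is within distance $t\tau_0$ of this set with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt{2\ln(40d)}$, apply the Lipschitz bound, and use a union bound over at most $2d$ coordinates. With probability at least $0.9$,
\[
\|\Gamma(G)-\Gamma(0)\|_\infty\le P\eta<2^{-k-1},
\]
where the last inequality holds for large $C_0$. On this event the optimality conditions hold strictly, and the perturbed support at $\lambda_s$ is $S$.

\emph{Counting.} Sort the $2^k$ penalties. Two consecutive ones both keep their supports with probability at least $0.8$. Each block then has a coefficient that vanishes near one of the two penalties and is positive at the other. This gives $B$ distinct kinks between them. Hence
\[
\E K\ge0.8\,B\,(2^k-1)\ge(2\ell)^{-C}d/\eta=(2\ell)^{-C}\sqrt{nd}/\sigma.\qedhere
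\]
\end{proof}

\end{document}
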